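# Exact Minimax Risk for Estimation of the Linear Multiplier for Processes Driven by a Bifractional Brownian Motion

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine, up to a factor $1+o(1)$ as $\epsilon\to0$, the minimax risk for pointwise estimation of the multiplier and of the trend in the model
$$dX_t=\theta(t)X_t\,dt+\epsilon\,dW^{H,K}_t,\qquad X_0=x_0,\quad 0\le t\le T,$$
where $W^{H,K}$ is a bifractional Brownian motion. The result covers every index $HK\in(0,1)$, every Hölder smoothness $\beta>0$ and every power loss of order $p\ge1$. The optimal estimator does not require $H$, $K$ or $\epsilon$ to be known. For squared error we show that no linear estimator of the trend attains the optimal constant. For $\beta\le1$ and $HK\ge\frac12$ we find the best kernel and its risk in closed form.

**Keywords:** Nonparametric estimation, Linear multiplier, Bifractional Brownian motion, Exact minimax risk, Optimal kernel.

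**Mathematics Subject Classification:** Primary 62G05, Secondary 60G22, 62C20.

## 1 Introduction

Kernel estimation of the trend of a diffusion with small noise is treated in Kutoyants (1994). The method was extended to fractional Brownian motion (fBm) by Mishra and Prakasa Rao (2011) and to bifractional Brownian motion (bifBm) by Keddi et al. (2020). Prakasa Rao (2024) considered the equation
$$dX_t=\theta(t)X_t\,dt+\epsilon\,dW^{H,K}_t,\qquad X_0=x_0,\quad 0\le t\le T,\tag{1.1}$$
with known $H<1$, $K\le1$ and $HK>\frac12$. Let $x_t$ be the solution for $\epsilon=0$. His Theorem 4.2 states that a kernel estimator of $\theta(t)x_t$ has mean squared error $O(\epsilon^{2(k+1)/(k+2-HK)})$ when $\theta^{(k+1)}$ is Lipschitz. General Gaussian noise and Hermite noise are considered in Prakasa Rao (2022, 2026). These three papers contain no lower bounds.

More is known for regression. Wang (1996) found minimax rates under fractional noise. In white noise, the best linear estimator of a linear functional is within a factor $1.25$ of minimax (Donoho and Liu (1991), Donoho (1994)), and Sacks and Strawderman (1982) showed that linear minimax estimators can be improved. Pointwise risks can be related by scaling to a problem on the whole line (Donoho and Low (1992), Low (1992)). Young (2026) gives recent near-sharp bounds for Hölder regression.

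We replace the order bound for (1.1) by an asymptotic equality for the minimax risk over all estimators (Theorem 4.2). The constant is the minimax risk of one regression problem on the line with fractional noise. We have no closed formula for it, and we know of none even for white noise. We characterize it from above and from below by finite-dimensional problems (Theorem 4.1). For squared error we place it strictly below the linear minimax constant and within a factor $1.25$ of it (Theorem 4.3). Theorem 6.1 evaluates the linear constant.

The use of a scaling limit is taken from the regression literature, but two obstacles remain. First, the noise has nonstationary increments and the covariance of $X$ depends on $\theta$. Lemmas 2.1 and 3.2 deal with this. Second, the limit problem is not dominated, and Lemma 3.2 embeds in (1.1) only finite sets of signals that agree outside a compact set. Theorem 4.1 shows that such sets already carry the full minimax risk.

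## 2 Bifractional Brownian motion

The bifBm $W=W^{H,K}$ is the centered Gaussian process with covariance
$$R(s,t)=2^{-K}\big[(s^{2H}+t^{2H})^K-|s-t|^{2HK}\big].$$
We write $\alpha=HK$ and assume the following.

$(A_1)$ $H>0$, $0<K<2$, $\alpha<1$, and $R$ is a covariance.

The last requirement follows from the others when $H<1$ (Houdré and Villa (2003), Bardina and Es-Sebaiy (2011)). For $H>1$ see Lifshits and Volkova (2015).

Let $B$ be a two-sided fBm of index $\alpha$. The first term of $R$ is smooth on $(0,\infty)^2$. Hence, on compact subsets of $(0,\infty)$,
$$E(W_s-W_t)(W_{s'}-W_{t'})=2^{1-K}E(B_s-B_t)(B_{s'}-B_{t'})+O(|s-t||s'-t'|).\tag{2.1}$$
Together with self-similarity this gives $E(W_s-W_t)^2\le C|s-t|^{2\alpha}$ for all $s,t\ge0$. So $W$ has continuous paths, and $\|W\|_\infty=\sup_{[0,T]}|W|$ has Gaussian tails.

Let $\mathcal D=C_c^\infty(\mathbb R)$, $\langle f,g\rangle=\int fg$ and $c_\alpha=\Gamma(2\alpha+1)\sin\pi\alpha$. For $g\in\mathcal D$ put $\xi(g)=\int g\,dB$ and
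$$\|g\|^2=E\xi(g)^2=\frac{c_\alpha}{2\pi}\int|\hat g(\lambda)|^2|\lambda|^{1-2\alpha}d\lambda,\qquad \|f\|_*=\sup_{g\in\mathcal D,\ \|g\|\le1}\langle f,g\rangle .$$
These are the norms of the mutually dual Sobolev spaces $\dot H^{1/2-\alpha}$ and $\dot H^{\alpha-1/2}$, and $\mathcal D$ is dense in both. For integrable $f$ we have $\|f\|_*^2=(2\pi c_\alpha)^{-1}\int|\hat f|^2|\lambda|^{2\alpha-1}d\lambda$. With $g_a=a^{-1}g(\cdot/a)$,
$$\|g_a\|=a^{\alpha-1}\|g\|,\qquad \|f(\cdot/a)\|_*=a^{1-\alpha}\|f\|_*.\tag{2.2}$$
Let $\mathrm{TV}(f)$ be the total variation of $f$. The bound $(1+|\lambda|)|\hat f(\lambda)|\le\int|f|+\mathrm{TV}(f)$ gives
$$\|f\|_*\le C\Big(\int|f|+\mathrm{TV}(f)\Big).\tag{2.3}$$

Call a family of functions *tame* if its members have a common compact support and a common Lipschitz constant. By dominated convergence, uniform convergence within a tame family implies convergence in $\|\cdot\|_*$. In particular, tame families are totally bounded for this norm.

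For a continuous path $Z$ on $[0,T]$, $g\in\mathcal D$ and small $b>0$, define
$$Z_{t,b}(g)=-\frac1b\int g'(u)(Z_{t+bu}-Z_t)\,du=\frac1b\int g\Big(\frac{s-t}b\Big)dZ_s .$$
By (2.1), uniformly for $t$ in compact subsets of $(0,T)$,
$$2^{K-1}b^{2-2\alpha}\,E\,W_{t,b}(g)W_{t,b}(h)\to E\,\xi(g)\xi(h)\qquad(b\to0).\tag{2.4}$$

Let $\mathbb H$ be the Cameron–Martin space of $W$ on $[0,T]$. We estimate its norm through the Lamperti transform, which Lifshits and Volkova (2015) used to study existence.

**Lemma 2.1.** *Let $I_0\subset(0,T)$ be a compact interval with $t$ in its interior.*

*(a) For continuous $v$ supported in $I_0$, put $\tilde v(u)=(te^u)^{1-\alpha}v(te^u)$. For each $\eta>0$,*
$$\Big\|\int_0^\cdot v\Big\|_{\mathbb H}\le(1+\eta)2^{(K-1)/2}\|\tilde v\|_*+C_\eta\int|v| .$$

*(b) Let $(k_b)$ be tame and converge uniformly to $k$ as $b\to0$. Put $v_b(s)=b^{\alpha-1}k_b((s-t)/b)$. Then $\|\int_0^\cdot v_b\|_{\mathbb H}\to2^{(K-1)/2}\|k\|_*$.*

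**Proof of (a):** The process $(te^u)^{-\alpha}W_{te^u}$ is stationary, with covariance
$$\rho(u)=2^{-K}\big[(2\cosh Hu)^K-(2\sinh(|u|/2))^{2\alpha}\big].$$
Since $\alpha<\min(1,2H)$, the function $\rho$ and its derivatives decay exponentially at infinity. Also $\rho$ is the sum of a Schwartz function and $-2^{-K}|u|^{2\alpha}a(u)$, where $a\in\mathcal D$ and $a(0)=1$. Hence $q=\hat\rho\ge0$ is real analytic, and
$$q(\lambda)\sim2^{1-K}c_\alpha|\lambda|^{-1-2\alpha}\qquad(|\lambda|\to\infty).\tag{2.5}$$
Thus $q$ has at most finitely many real zeros, each of finite order.

Put $F=\int_0^\cdot v$ and $u_T=\log(T/t)$. Suppose that $\phi\in C^1_c(\mathbb R)$ equals $(te^u)^{-\alpha}F(te^u)$ for $u\le u_T$. The norm $\|F\|_{\mathbb H}$ is the supremum of $\sum c_iF(s_i)$ subject to $\operatorname{Var}\sum c_iW_{s_i}\le1$. Fourier inversion and the Cauchy–Schwarz inequality therefore give
$$\|F\|_{\mathbb H}^2\le\frac1{2\pi}\int\frac{|\hat\phi|^2}q\,d\lambda.\tag{2.6}$$

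To construct $\phi$, first multiply $(te^u)^{-\alpha}F(te^u)$ by a fixed smooth function equal to $1$ for $u\le u_T$ and to $0$ for $u\ge u_T+1$. Then add a combination of finitely many fixed smooth functions supported in $(u_T,u_T+1)$, chosen so that $\hat\phi$ vanishes at each real zero of $q$ to at least the same order as $q$. This is possible, with coefficients $O(\int|v|)$, because the functions $u^je^{i\lambda u}$ are linearly independent on every interval.

Every derivative of $\hat\phi$ is now $O(\int|v|)$. So the part of (2.6) over a bounded interval $[-\lambda_0,\lambda_0]$ is at most $C(\lambda_0)(\int|v|)^2$. For large $\lambda_0$, (2.5) bounds the remaining part by $(1+\eta)^22^{K-1}\|\phi'\|_*^2$. Finally, $\phi'-\tilde v$ is supported in a fixed compact set and has total variation $O(\int|v|)$. Inequality (2.3) completes the proof.

**Proof of (b):** We have $\int|v_b|=O(b^\alpha)$ and $\tilde v_b(u)=(b/t)^{\alpha-1}k_b^\sharp(tu/b)$, where
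$$k_b^\sharp(y)=e^{(1-\alpha)by/t}\,k_b\big(t(e^{by/t}-1)/b\big).$$
For small $b$ these functions are tame, and they converge uniformly to $k$. Part (a) and (2.2) give the upper bound. Conversely, for $g\in\mathcal D$,
$$\langle k_b,g\rangle\le\Big\|\int_0^\cdot v_b\Big\|_{\mathbb H}\,b^{1-\alpha}\big(EW_{t,b}(g)^2\big)^{1/2},$$
and (2.4) gives the lower bound. ∎

## 3 Preliminaries

Write $\beta=m+\gamma$ with an integer $m\ge0$ and $0<\gamma\le1$. Put
$$[f]_\beta=\sup_{u\ne v}\frac{|f^{(m)}(u)-f^{(m)}(v)|}{|u-v|^\gamma},\qquad \Theta=\{\theta\in C^m[0,T]:\ [\theta]_\beta\le L,\ \|\theta\|_\infty\le M\},$$
where $L,M>0$. We observe the solution of (1.1) on $[0,T]$ and assume the following.

$(A_2)$ $x_0>0$, and $I=[t_1,t_2]$ with $0<t_1\le t_2<T$.

A negative $x_0$ is handled by changing the sign of $X$. If $x_0=0$, the law of $X/\epsilon$ does not depend on $\epsilon$, so nothing is gained as $\epsilon\to0$.

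Put $\sigma=2^{(1-K)/2}\epsilon$, $\Lambda_t=\int_0^t\theta$ and $x_t=x_0e^{\Lambda_t}$. For a random variable $\zeta$ write $|\zeta|_p=(E|\zeta|^p)^{1/p}$. We have
$$X=x+\epsilon U,\qquad U_t=W_t+\int_0^t\theta(s)U_s\,ds,$$
and Gronwall's lemma gives $\|U\|_\infty\le e^{MT}\|W\|_\infty$. Let $Z=\log(X/x_0)$ if $X$ stays positive on $[0,T]$, and $Z=0$ otherwise.

**Lemma 3.1.** *For $\epsilon\le\frac14$ there is an event $\mathcal A$, with $P(\mathcal A^c)\le Ce^{-c/\epsilon}$, on which $\|Z-\Lambda\|_\infty\le2\sqrt\epsilon$. Put $N=\mathbf 1_{\mathcal A}(Z-\Lambda)$. For $g\in\mathcal D$, $p\ge1$ and small $b$,*
$$\Big|N_{t,b}(g)-\frac\epsilon{x_t}W_{t,b}(g)\Big|_p\le C\epsilon b^{\alpha-1}\big(\sqrt\epsilon+b^{1-\alpha}\big).$$
*The constants do not depend on $\theta\in\Theta$ or $t\in I$.*

**Proof:** Let $V=U/x$ and $\mathcal A=\{\|V\|_\infty\le\epsilon^{-1/2}\}$. On $\mathcal A$ we have $Z-\Lambda=\log(1+\epsilon V)$, which gives the first assertion.

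The derivative of $\log(1+y)-y$ is at most $2\sqrt\epsilon$ in absolute value for $|y|\le\sqrt\epsilon$. Also
$$|V_s-V_t-(W_s-W_t)/x_t|\le C|s-t|\,\|W\|_\infty.$$
Using the Cauchy–Schwarz inequality on $\mathcal A^c$, we obtain
$$|N_s-N_t-\epsilon(W_s-W_t)/x_t|_p\le C\epsilon\big(\sqrt\epsilon|s-t|^\alpha+|s-t|\big).$$
Put $s=t+bu$ and integrate against $|g'(u)|/b$. ∎

**Lemma 3.2.** *Fix $t\in I$, $c\in\mathbb R$ and $k_0=0,k_1,\dots,k_n\in\mathcal D$. As $\epsilon\to0$, suppose that $b\to0$, that $\psi=\sigma b^{\alpha-1}/(x_0e^{ct})\to0$, and that the continuous functions $\theta_0=\theta_{0,\epsilon}$ converge uniformly to $c$. Put*
$$\theta_i=\theta_0+\psi k_i\Big(\frac{\cdot-t}b\Big),\qquad \bar X=\epsilon^{-1}\Big(X-x_0-\int_0^\cdot\theta_0X\Big).$$
*Then the law of $\bar X$ under $\theta_i$ is within $o(1)$ in total variation of the law of $W+F_i$, where $F_i\in\mathbb H$ and $\langle F_i,F_j\rangle_{\mathbb H}\to\langle k_i,k_j\rangle_*$.*

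The map $X\mapsto\bar X$ is affine and invertible, so it loses no information.

**Proof:** Let $\Delta=\theta_i-\theta_0$, and let $x,U$ correspond to $\theta_i$. Then
$$\bar X=W+\mathsf AW+F_i,\qquad \mathsf AW=\int_0^\cdot\Delta U,\qquad F_i=\epsilon^{-1}\int_0^\cdot\Delta x ,$$
where $\mathsf A$ is a bounded linear operator on $C[0,T]$. We have
$$F_i'(t+bu)=2^{(1-K)/2}b^{\alpha-1}k_i(u)\,\frac{x_{t+bu}}{x_0e^{ct}}.$$
Lemma 2.1(b) and polarization give the convergence of the inner products.

To remove $\mathsf AW$, consider $y(u)=\tilde\Delta(u)U_{te^u}$. The function $\tilde\Delta$ is supported in a fixed compact set, and its supremum and total variation are $O(\psi)$. If $\alpha\le\frac12$, then $E\|y\|_*^2\le C\,E\int y^2=O(\psi^2)$. If $\alpha>\frac12$, then
$$\int E|y(u+h)-y(u)|^2du\le C\psi^2\min(|h|,1),$$
and therefore
$$E\|y\|_*^2=C\iint E|y(u+h)-y(u)|^2|h|^{-2\alpha}du\,dh=O(\psi^2).$$
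In both cases Lemma 2.1(a) gives $E\|\mathsf AW\|_{\mathbb H}^2=O(\psi^2)$.

Expand $W=\sum\zeta_le_l$ in an orthonormal basis of $\mathbb H$. Then $\mathsf Ae_l=E[\zeta_l\mathsf AW]$. By Bessel's inequality, $\mathsf A$ has Hilbert–Schmidt norm $O(\psi)$ on $\mathbb H$. The covariance of $W+\mathsf AW$ relative to that of $W$ is $(1+\mathsf A)(1+\mathsf A)^*$, and its eigenvalues $\mu_l$ satisfy $\sum(\mu_l-1)^2=O(\psi^2)$. By the Feldman–Hájek theorem (Bogachev (1998)), the two laws are equivalent for small $\psi$. Their Kullback–Leibler divergence is $\frac12\sum(\mu_l-1-\log\mu_l)=O(\psi^2)$. Pinsker's inequality finishes the proof. ∎

**Lemma 3.3.** *There are functions of the path $X$ alone that equal $\alpha$ and $\sigma$ almost surely.*

**Proof:** Divide $[T/2,T]$ into $2^n$ intervals of equal length $\delta_n$. Let $\Sigma_n$ be the average of the squared increments of $X$ over them.

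By (2.1), the increments of $W$ divided by $\delta_n^\alpha$ have variances $2^{1-K}+o(1)$ and covariances $O((1+|i-j|)^{2\alpha-2}+\delta_n^{2-2\alpha})$. So the average of their squares has variance $O(2^{-cn})$ for some $c>0$, and it converges almost surely to $2^{1-K}$. The increments of the drift are $O(\delta_n)=o(\delta_n^\alpha)$. Hence $\Sigma_n/\delta_n^{2\alpha}\to\sigma^2$ and $\Sigma_n/\Sigma_{n+1}\to4^\alpha$ almost surely. ∎

## 4 Main Results

Fix $p\ge1$ and put
$$r=\frac\beta{\beta+1-\alpha},\qquad \mathcal F=\{f\in C^m(\mathbb R):[f]_\beta\le1\}.$$
In the *limit model* we observe $Y(g)=\langle f,g\rangle+\xi(g)$ for all $g\in\mathcal D$. Define
$$\mathcal R_p=\inf_S\sup_{f\in\mathcal F}E_f|S-f(0)|^p,$$
where $S$ ranges over all measurable functions of $Y$. This number depends only on $\alpha$, $\beta$ and $p$.

Let $\mathcal G$ be the set of *kernels*, that is, of $g\in\mathcal D$ with $\int g=1$ and $\int u^jg(u)\,du=0$ for $1\le j\le m$. By Taylor's formula, the maximal bias $\mathsf b(g)=\sup_{f\in\mathcal F}|\langle f,g\rangle-f(0)|$ of a kernel is finite. Hence $\mathcal R_p<\infty$. Also $\mathcal R_p>0$, because $f=0$ and a smooth bump at $0$ give equivalent laws.

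Call a finite subset of $\mathcal F$ *local* if all differences of its elements lie in $\mathcal D$. Call an estimator *regular* if it has the form
$$S(Y)=Y(g_0)+\Phi\big(Y(g_0),\dots,Y(g_n)\big)\tag{4.1}$$
with $g_0\in\mathcal G$, $g_1,\dots,g_n\in\mathcal D$, and $\Phi$ bounded and Lipschitz.

**Theorem 4.1:** *The constant $\mathcal R_p$ equals the infimum of the maximal risks of regular estimators. It also equals the supremum of the minimax risks of local sets.*

The next theorem is the main result. Its infima are over all estimators based on $X$, including those that use $H$, $K$ and $\epsilon$.

**Theorem 4.2:** *Suppose that $(A_1)$ and $(A_2)$ hold, and let $\beta,L,M>0$. Recall that $\sigma=2^{(1-K)/2}\epsilon$, and put $\psi_\epsilon(\theta,t)=L^{1-r}(\sigma/x_t)^r$. Then*
$$\lim_{\epsilon\to0}\ \inf_{\hat\theta}\sup_{\theta\in\Theta}\sup_{t\in I}\ \psi_\epsilon(\theta,t)^{-p}E_\theta|\hat\theta_t-\theta(t)|^p=\mathcal R_p,\tag{4.2}$$
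$$\lim_{\epsilon\to0}\ \sigma^{-pr}\inf_{\hat\theta}\sup_{\theta\in\Theta}\sup_{t\in I}E_\theta|\hat\theta_t-\theta(t)|^p=\mathcal R_p\,L^{p(1-r)}\big(e^{Mt_2}/x_0\big)^{pr},\tag{4.3}$$
$$\lim_{\epsilon\to0}\ \sigma^{-pr}\inf_{\hat J}\sup_{\theta\in\Theta}\sup_{t\in I}E_\theta|\hat J_t-\theta(t)x_t|^p=\mathcal R_p\,\big(Lx_0e^{Mt_2}\big)^{p(1-r)}.\tag{4.4}$$
*A single estimator $\theta^*$ attains all three limits, with $\hat J_t=\theta_t^*X_t$ in (4.4). It does not use $H$, $K$ or $\epsilon$.*

Theorem 4.2 of Prakasa Rao (2024) concerns the risk in (4.4) with $p=2$. Its order is the minimax order for $\beta=k+1$. On the class for which it is stated, $\beta=k+2$, the minimax risk has the smaller order $\epsilon^{2(k+2)/(k+3-HK)}$.

Since $r<1$, our lower bounds also exclude a maximal error of order $\epsilon$ or less. Bounds of that size are stated in Theorem 6.1 of Prakasa Rao (2024) and in Theorem 3.2 of Prakasa Rao (2022). They cannot hold for a function of $X$ in the model (1.1).

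We next compare with linear methods. Put
$$\mathcal R^{\rm lin}=\inf_{g\in\mathcal G}\big(\mathsf b(g)^2+\|g\|^2\big),\qquad \omega=\sup\{v(0):v\in\mathcal F,\ \|v\|_*\le1\}.$$
Call $\hat J_t$ *affine* if it is a constant plus a measurable linear functional of $X$. This includes the estimators $\varphi^{-1}\int G((s-t)/\varphi)\,dX_s$ with any nonrandom kernel and bandwidth.

**Theorem 4.3:** *We have $\mathcal R^{\rm lin}=r^r(1-r)^{1-r}\omega^2$ and*
$$\tfrac45\,\mathcal R^{\rm lin}\le\mathcal R_2<\mathcal R^{\rm lin}.$$
*Under the conditions of Theorem 4.2, every family of affine estimators satisfies*
$$\liminf_{\epsilon\to0}\ \sigma^{-2r}\sup_{\theta\in\Theta}\sup_{t\in I}E_\theta|\hat J_t-\theta(t)x_t|^2\ge\mathcal R^{\rm lin}\big(Lx_0e^{Mt_2}\big)^{2(1-r)}.\tag{4.5}$$
*Hence no such family is asymptotically minimax.*

## 5 Proofs of Theorems

We first construct a cutoff that nearly preserves both the noise level and the Hölder constant. Write $\chi^A=\chi(\cdot/A)$.

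**Lemma 5.1.** *For each $\eta>0$ there is $\chi\in\mathcal D$, with $0\le\chi\le1$, $\chi(0)=1$ and support in some interval $[-\ell,\ell]$, such that the following hold for all $A>0$.*

*(a) Multiplication by $\chi^A$ has norm at most $1+\eta$ for both $\|\cdot\|$ and $\|\cdot\|_*$.*

*(b) Let $f,\bar f\in\mathcal F$ and $e=f-\bar f$. If $|e^{(j)}|\le\delta A^{\beta-j}$ on $[-\ell A,\ell A]$ for $0\le j\le m$, then $[\bar f+\chi^Ae]_\beta\le1+C_\chi\delta$.*

**Proof:** By scaling we may take $A=1$. Let $\chi(u)=\chi_0(\kappa\log|u|)$, where $\chi_0$ decreases smoothly from $1$ on $(-\infty,0]$ to $0$ on $[1,\infty)$.

For (a), put $s=|\alpha-\frac12|<\frac12$. The case $s=0$ is immediate. Otherwise one of the two norms is a multiple of
$$\mathsf n(g)=\Big(\iint|g(u)-g(v)|^2|u-v|^{-1-2s}du\,dv\Big)^{1/2}.$$
Since $|\chi(u)-\chi(v)|\le C\kappa\big|\log|u/v|\big|$, we have
$$\int|\chi(u)-\chi(v)|^2|u-v|^{-1-2s}dv\le C\kappa^2|u|^{-2s}.$$
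The fractional Hardy inequality states that $\int g^2|u|^{-2s}du\le C\,\mathsf n(g)^2$ for $0<s<\frac12$ (Herbst (1977)). With the triangle inequality it gives $\mathsf n(\chi g)\le(1+C\kappa)\mathsf n(g)$. Take $\kappa$ small. The bound for the other norm follows by duality.

For (b), write
$$(\bar f+\chi e)^{(m)}=\big\{\chi f^{(m)}+(1-\chi)\bar f^{(m)}\big\}+\sum_{j<m}\binom mj\chi^{(m-j)}e^{(j)}.$$
The sum and its derivative are $O(\delta)$, so its $\gamma$-Hölder constant is $O(\delta)$. If $|u|\le\ell$, the increment of the term in braces between $u$ and $v$ is at most
$$|u-v|^\gamma+|\chi(u)-\chi(v)|\,|e^{(m)}(u)|\le(1+C\delta)|u-v|^\gamma.$$
If both points lie outside $[-\ell,\ell]$, it is at most $|u-v|^\gamma$. ∎

**Proof of Theorem 4.1:** Let $\varrho^p$ be the supremum of the minimax risks of local sets. Clearly $\varrho^p\le\mathcal R_p$. It suffices to find regular estimators with $\sup_f|S-f(0)|_p$ arbitrarily close to $\varrho$. We divide $\mathcal F$ into cells, reduce each cell to local sets, and combine the resulting estimators.

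Fix $\eta>0$ and $g_0\in\mathcal G$. Choose $D$ so that
$$\big|(|Y(g_0)-f(0)|-D)_+\big|_p\le\eta\quad\text{for all }f\in\mathcal F.\tag{5.1}$$
Take $\chi$ and $\ell$ from Lemma 5.1, and put $\delta=\eta/C_\chi$.

*Step 1: the cells.* There are $h_1,\dots,h_d\in\mathcal D$ such that
$$[e]_\beta\le2,\ \ \max_i|\langle e,h_i\rangle|\le2\quad\Longrightarrow\quad|e^{(j)}|\le\delta\ \text{ on }[-\ell-1,\ell+1],\ \ 0\le j\le m.\tag{5.2}$$
Indeed, $\int e^{(j)}(y+au)g_0(u)\,du$ equals $e^{(j)}(y)+O(a^{\beta-j})$, and it has the form $\langle e,h\rangle$ with $h\in\mathcal D$. Let $y$ run over a grid of mesh $a$ in $[-\ell-1,\ell+1]$, and take the functions $h/a$ as the $h_i$. Then the derivatives of $e$ up to order $m$ are $O(a^\gamma)$ on the grid. By Taylor's formula they are $O(a^\gamma)$ on the whole interval. A small $a$ gives (5.2).

Define vectors $z(f),\hat z\in\mathbb R^d$ by
$$z_i(f)=A^{-\beta}\langle f,(h_i)_A\rangle,\qquad \hat z_i=A^{-\beta}Y((h_i)_A).$$
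By (2.2), $|\hat z_i-z_i(f)|_p\le CA^{\alpha-1-\beta}$. The functions $w_\nu(z)=\prod_i(1-|z_i-\nu_i|)_+$, $\nu\in\mathbb Z^d$, form a partition of unity, and
$$\sum_\nu|w_\nu(z)-w_\nu(z')|\le2\sum_i|z_i-z_i'|.$$
Fix $A\ge1$ so large that
$$D\,\Big|\sum_\nu|w_\nu(\hat z)-w_\nu(z(f))|\Big|_p\le\eta\quad\text{for all }f\in\mathcal F.\tag{5.3}$$

Let $\mathcal F_\nu=\{f\in\mathcal F:w_\nu(z(f))>0\}$, and choose $\bar f_\nu$ in each nonempty cell. For $f\in\mathcal F_\nu$ put $e=f-\bar f_\nu$. Applying (5.2) to $A^{-\beta}e(A\,\cdot)$ gives
$$|e^{(j)}(u)|\le\delta A^{\beta-j}\quad\text{for }|u|\le(\ell+1)A,\ \ 0\le j\le m.\tag{5.4}$$

*Step 2: an auxiliary problem on each cell.* The functions $e$ from all the cells are equicontinuous at $0$. Let $Q$ be convolution with an even smooth probability density on $[-1,1]$, so concentrated that $|Qe(0)-e(0)|\le\eta$ for all of them. Put $v_f=\chi^AQe\in\mathcal D$. By (5.4), the $v_f$ from all the cells form one tame family, bounded by some $D'$.

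Lemma 5.1(b), applied to $Qf$ and $Q\bar f_\nu$, shows that $(Q\bar f_\nu+v_f)/(1+\eta)\in\mathcal F$. Finitely many of these functions from one cell form a local set. Now consider estimating $v_f(0)$ from
$$Y'(g)=\langle v_f,g\rangle+(1+\eta)\xi(g),\qquad g\in\mathcal D.$$
On each finite subset of $\mathcal F_\nu$, the minimax $L^p$ error is therefore at most $(1+\eta)\varrho$. Estimators may be taken bounded by $D'$.

The Riesz representers of the functionals $\langle\cdot,g\rangle$, $g\in\mathcal D$, are dense in the Hilbert space with norm $\|\cdot\|_*$. By total boundedness, for each $\eta'>0$ there is a finite-dimensional space $V\subset\mathcal D$, the same for all cells, such that every $v_f$ is within $\eta'$ of its orthogonal projection on the representers of $V$.

Replacing $v_f$ by this projection changes the law of $Y'$ by at most $\eta'$ in total variation. It leaves the law of $Y'|_V$ unchanged and makes $Y'|_V$ sufficient. Take $\eta'$ small and apply the Rao–Blackwell theorem. Then each finite subset of $\mathcal F_\nu$ admits an estimator of $v_f(0)$ that is based on $Y'|_V$, is bounded by $D'$, and has error at most $(1+\eta)\varrho+\eta$.

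For a single $f$, the estimators with these three properties form a bounded, closed, convex subset of $L^2$ of a fixed nondegenerate Gaussian measure on $\mathbb R^{\dim V}$. This subset is weakly compact. By the finite intersection property, one such estimator $S'_\nu$ works for all $f\in\mathcal F_\nu$.

*Step 3: combining the cells.* For $f\in\mathcal F_\nu$ and $g\in V$, the statistic
$$Y(Q(\chi^Ag))-\langle\bar f_\nu,Q(\chi^Ag)\rangle$$
is linear in $g$ and has mean $\langle v_f,g\rangle$. Its variance is at most $(1+\eta)^2\|g\|^2$, by Lemma 5.1(a) and because $Q$ is a contraction for $\|\cdot\|$. Adding independent Gaussian noise therefore reproduces the law of $Y'|_V$.

Apply $S'_\nu$, integrate out the added noise, add $\bar f_\nu(0)$, and project the result on the interval $[Y(g_0)-D,Y(g_0)+D]$. Call the outcome $S_\nu$. By Jensen's inequality, the choice of $Q$ and (5.1),
$$|S_\nu-f(0)|_p\le(1+\eta)\varrho+3\eta\qquad(f\in\mathcal F_\nu).$$

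For empty cells put $S_\nu=Y(g_0)$. Let $S=\sum_\nu w_\nu(\hat z)S_\nu$. By (5.3), $S$ is within $\eta$ in $L^p$ of the convex combination $\sum_\nu w_\nu(z(f))S_\nu$, which involves only cells containing $f$. Thus
$$\sup_{f\in\mathcal F}|S-f(0)|_p\le(1+\eta)\varrho+4\eta .$$
Moreover, $S$ has the form (4.1) with linearly independent $g_i$ and a Borel function $\Phi$ bounded by $D$.

*Step 4: smoothing.* Add $a$ times an independent copy of the noise vector $(\xi(g_i))_{i\le n}$ to the arguments of $S$. As $a\to0$, the density of the total noise converges to the original density in $L^1((1+|y|^p)dy)$. The loss is at most $C(1+|y|^p)$ when the noise equals $y$, uniformly in $f$. So the maximal risk changes by $o(1)$. Integrating out the added noise does not increase the risk, and it makes $\Phi$ Lipschitz. ∎

**Proof of Theorem 4.2:**

*Upper bounds.* Fix a regular estimator $S$ with maximal $L^p$ error $\varrho_S$. For $|y|\le MT+1$ define $b$ and $\psi$ by
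$$\psi=Lb^\beta=\frac{\sigma b^{\alpha-1}}{x_0e^y},\qquad\text{so that}\qquad\psi=L^{1-r}\Big(\frac\sigma{x_0e^y}\Big)^r.\tag{5.5}$$
Let $\hat\theta_t(y)$ be $\psi S(Z_{t,b}/\psi)$ projected on $[-M,M]$. Put $\hat\theta_t(y)=0$ for other $y$.

Let $\mu=\sigma^{1/4}$, and suppose that $|y-\Lambda_t|\le2\mu$. On $\mathcal A$,
$$Z_{t,b}(g_i)/\psi=\langle f,g_i\rangle+N_{t,b}(g_i)/\psi,\qquad f(u)=\theta(t+bu)/\psi .$$
Here $[f]_\beta\le1$, and $f$ extends to an element of $\mathcal F$ by continuing $f^{(m)}$ as a constant on each side. By Lemma 3.1 and (2.4), the noise vector can be coupled with $(\xi(g_i))_{i\le n}$ with $L^p$ error $o(1)$. Since $S$ is Lipschitz and $P(\mathcal A^c)$ is exponentially small,
$$|\hat\theta_t(y)-\theta(t)|_p\le(\varrho_S+o(1))\,\psi_\epsilon(\theta,t),\tag{5.6}$$
uniformly in $\theta\in\Theta$, $t\in I$ and these $y$.

To remove the unknown $\Lambda_t$, define
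$$\hat\theta_t=\sum_{j\in\mathbb Z}\big(1-|Z_t/\mu-j|\big)_+\,\hat\theta_t(j\mu).$$
On $\mathcal A$ we have $|Z_t-\Lambda_t|/\mu=O(\epsilon^{1/4})$. So only indices with $|j\mu-\Lambda_t|\le2\mu$ occur, and there are at most five of them. Their weights differ by $O(\epsilon^{1/4})$ from the nonrandom weights $(1-|\Lambda_t/\mu-j|)_+$, which sum to one. Hence $\hat\theta_t$ also satisfies (5.6).

By Theorem 4.1 there are regular $S_n$ with $\varrho_{S_n}\le\mathcal R_p^{1/p}+1/n$. For given $\alpha$, the estimates (2.1), (2.4) and Lemma 3.1 are uniform over admissible $K\in[1/n,2-1/n]$. Choose $\sigma_n\downarrow0$ so that, for those $K$ and all $\sigma\le\sigma_n$, the $o(1)$ term for the estimator built from $S_n$ is at most $1/n$. Let $\theta^*$ be that estimator when $\sigma_{n+1}<\sigma\le\sigma_n$, and let $\theta^*=0$ when $\sigma>\sigma_1$.

This proves the upper bound in (4.2). The construction involves $(H,K,\epsilon)$ only through $(\alpha,\sigma)$. By Lemma 3.3 these can be replaced by functions of $X$, which changes the estimator only on a null set.

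The upper bounds in (4.3) and (4.4) follow from $e^{-Mt_2}\le x_t/x_0\le e^{Mt_2}$ and
$$|\theta_t^*X_t-\theta(t)x_t|_p\le x_t|\theta_t^*-\theta(t)|_p+C\epsilon,$$
because $\epsilon=o(\sigma^r)$.

*Lower bounds.* Fix $t\in I$, $|c|<M$ and a local set $\{f_0,\dots,f_n\}$. Put $k_i=f_i-f_0$. Outside an interval containing $0$ and the supports of the $k_i$, replace each $f_i$ by its Taylor polynomials of degree $m$ at the two endpoints. This keeps the $f_i$ in $\mathcal F$, does not change the $k_i$, and gives $|f_i(u)|\le C(1+|u|^m)$.

Define $b,\psi$ by (5.5) with $y=ct$, and put
$$\theta_i(s)=c+\psi f_i\big((s-t)/b\big).$$
Then $[\theta_i]_\beta\le L$ and $\|\theta_i-c\|_\infty=O(b^\gamma)$. So $\theta_i\in\Theta$ for small $\epsilon$, and $\psi_\epsilon(\theta_i,t)\sim\psi$. The corresponding noiseless solutions satisfy $x^i_t/x^0_t=1+O(\psi b)$. Hence
$$\frac{\theta_i(t)-\theta_0(t)}\psi=k_i(0),\qquad\frac{\theta_i(t)x_t^i-\theta_0(t)x_t^0}{\psi x_0e^{ct}}\to k_i(0).\tag{5.7}$$

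A finite Gaussian shift experiment with Gram matrix $\mathsf G$ is equivalent to observing a column of $\mathsf G^{1/2}$ plus a standard normal vector. These laws depend continuously on $\mathsf G$ in total variation. The targets in (5.7) are bounded, so we may restrict attention to bounded estimators. By Lemma 3.2, the minimax risk for either target over $\{\theta_0,\dots,\theta_n\}$ converges to the minimax risk of the local set.

By Theorem 4.1, that risk can be made arbitrarily close to $\mathcal R_p$. This gives the lower bound in (4.2). Now take $t=t_2$. Letting $c\downarrow-M$ gives (4.3), and letting $c\uparrow M$ gives (4.4). ∎

**Proof of Theorem 4.3:** The first two parts adapt the hardest one-dimensional subproblem argument of Donoho and Liu (1991) and Donoho (1994). The idea of a small nonlinear correction in the last part is due to Sacks and Strawderman (1982).

*The formula for $\mathcal R^{\rm lin}$.* We have $\mathsf b(g_a)=a^\beta\mathsf b(g)$. By (2.2) and the weighted arithmetic-geometric mean inequality,
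$$\min_{a>0}\big(\mathsf b(g_a)^j+\|g_a\|^j\big)=\frac{\big(\mathsf b(g)^{1-r}\|g\|^r\big)^j}{r^r(1-r)^{1-r}},\qquad j=1,2.\tag{5.8}$$
It is therefore enough to show that $\omega$ equals $\omega'=\inf_{g\in\mathcal G}(\mathsf b(g)+\|g\|)$. Clearly $\omega\le\omega'$.

The elements of $\mathcal F$ whose Taylor polynomial of degree $m$ at $0$ vanishes form a convex set, compact for locally uniform convergence. By the minimax theorem (Fan (1953)), one of them satisfies
$$\inf_{g\in\mathcal G}\big(\|g\|-\langle f,g\rangle\big)=\omega'.$$
Let $h$ belong to the linear space $\mathcal G-\mathcal G$. Replacing $g$ by $g+sh$ and letting $s\to\infty$ gives $\langle f,h\rangle\le\|h\|$. Hence, for $g,g'\in\mathcal G$,
$$-\langle f,g\rangle-\|g\|\le\|g'\|-\langle f,g'\rangle.$$
Taking the infimum over $g'$, we conclude that $|\langle f+\omega',g\rangle|\le\|g\|$ on $\mathcal G$, and so on its linear span.

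Extend this functional to $\mathcal D$ by the Hahn–Banach theorem. The extension is given by $v=f+\omega'+P$, where $P$ is a combination of $u,\dots,u^m$. Thus $v\in\mathcal F$, $\|v\|_*\le1$ and $v(0)=\omega'$, which proves $\omega=\omega'$. By scaling,
$$\max\{v(0):[v]_\beta\le\kappa,\ \|v\|_*\le d\}=\omega\,\kappa^{1-r}d^r.\tag{5.9}$$

*The factor $\frac45$.* From now on put $d^2=r/(1-r)$. Let $v$ attain (5.9) with $\kappa=1$. Then $v(0)^2/(1+d^2)=\mathcal R^{\rm lin}$.

For a normal mean known to lie in $[-\tau,\tau]$, with unit variance, the minimax squared error is at least $\frac45\tau^2/(1+\tau^2)$ (Donoho et al. (1990)). Apply this to the family $\{zv:|z|\le1\}$, for which $\tau=\|v\|_*\le d$. We obtain $\mathcal R_2\ge\frac45\mathcal R^{\rm lin}$.

*Affine estimators.* Let $Q$ be a mollifier as in Step 2 above. All derivatives of $Qv$ are bounded, because $\|v\|_*<\infty$. Replace $v$ by $\chi^AQv/(1+\eta)$ with $A$ large. By Lemma 5.1 we may thus assume that $v\in\mathcal D\cap\mathcal F$ and $\|v\|_*\le d$, with an arbitrarily small loss in $v(0)$.

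In the construction leading to (5.7), take the local set $\{0,v,-v\}$. Center and normalize an affine estimator as in the second part of (5.7). The result is an affine functional of $\bar X$. Under the shifts $W+F_\pm$ of Lemma 3.2 its laws are $N(\mu_\pm,s^2)$, where
$$|\mu_+-\mu_-|\le s\|F_+-F_-\|_{\mathbb H}\le s(2d+o(1)).$$
Along a subsequence on which the normalized risks are bounded, these laws are tight by Lemma 3.2. So we may assume that $\mu_\pm$ and $s$ converge. By Fatou's lemma, the larger of the two normalized risks has lower limit at least
$$s^2+(v(0)-sd)_+^2\ge\frac{v(0)^2}{1+d^2}.$$
Taking $t=t_2$ and $c\uparrow M$ proves (4.5).

*The strict inequality.* Take $g\in\mathcal G$ at the scale that minimizes (5.8) for $j=2$, and write $\mathsf b=\mathsf b(g)>0$. Then $\|g\|=d\,\mathsf b$. Let $a^\beta=\frac14$ and $h=(g-g_a)/\mathsf b$, so that $\|h\|\le C_0:=d(1+a^{\alpha-1})$. For $f\in\mathcal F$,
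$$\frac{Y(g)-f(0)}{\mathsf b}=y+\xi_1,\qquad Y(h)=y'+\xi_2,$$
where $|y|\le1$, $|y'-y|\le\frac14$, and $(\xi_1,\xi_2)$ is centered Gaussian with standard deviations $d$ and $\|h\|$.

Choose a finite sum $\Psi(z)=\sum c_j\sin jz$ such that
$$\tfrac12\Psi-dC_0|\Psi'|\ge\tfrac14\quad\text{on }[\tfrac14,\tfrac54].$$
A long partial Fourier sum of a smooth odd $2\pi$-periodic function equal to $1$ on that interval will do. Put $\Phi(z)=\sum c_je^{j^2\|h\|^2/2}\sin jz$. Then $|\Phi|\le C_1$ and $E\Phi(y'+\xi_2)=\Psi(y')$. Gaussian integration by parts gives
$$E\big[(y+\xi_1)\Phi(Y(h))\big]=y\Psi(y')+\operatorname{Cov}(\xi_1,\xi_2)\Psi'(y').$$
This is at least $\frac14$ when $|y|\ge\frac12$, and it is always at least $-C_2$. The constants $C_1,C_2$ depend only on $\alpha$ and $\beta$.

For $\kappa>0$, the estimator $Y(g)-\kappa\mathsf b\,\Phi(Y(h))$ therefore has maximal risk at most
$$\mathsf b^2\Big[d^2+\max\Big(1-\frac\kappa2,\ \frac14+2\kappa C_2\Big)+\kappa^2C_1^2\Big].$$
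For a small $\kappa$ this is at most $(1-c_0)(\mathsf b^2+\|g\|^2)$, with $c_0>0$ independent of $g$. Hence $\mathcal R_2\le(1-c_0)\mathcal R^{\rm lin}$. ∎

## 6 Best Kernel for the Multiplier $\theta(\cdot)$

With $\Phi=0$ in (4.1), the construction in the proof of Theorem 4.2 uses only kernel smoothers of $d\log X$. For $p=2$ it attains the constant $\mathcal R^{\rm lin}$. We now compute this constant for $\beta\le1$ and $\frac12\le\alpha<1$. The kernel will be a superposition of equilibrium densities of intervals, a device known in logarithmic potential theory (Buyarov and Rakhmanov (1999)).

We have $\|g\|^2=\langle g,\mathcal Cg\rangle$, where $\mathcal C$ is the identity for $\alpha=\frac12$ and
$$\mathcal Cg(u)=\alpha(2\alpha-1)\int|u-y|^{2\alpha-2}g(y)\,dy\qquad(\alpha>\tfrac12).$$
Put
$$e_a(y)=\kappa_\alpha^{-1}(a^2-y^2)^{1/2-\alpha}\mathbf 1_{\{|y|<a\}},\qquad\kappa_\alpha=2\alpha\,\Gamma(\alpha+\tfrac12)\Gamma(\tfrac32-\alpha).$$
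It is classical that $\mathcal Ce_a=1$ on $(-a,a)$; see Norros et al. (1999). Also $\mathcal Ce_a(u)=\mathcal Ce_1(u/a)$, and this function is nonnegative and nonincreasing in $|u|$.

Let $k=\int_0^1\beta a^{\beta-1}e_a\,da$. In terms of the Beta function $\mathrm B$, its moments are
$$m_s=\int|u|^sk(u)\,du=\frac{\beta\,\mathrm B(\frac{s+1}2,\frac32-\alpha)}{\kappa_\alpha(\beta+s+2-2\alpha)}.\tag{6.1}$$
Since $\langle e_a,\mathcal Ce_{a'}\rangle=\int e_{\min(a,a')}$,
$$\|k\|^2=2m_0\int_0^1\beta a^{2\beta+1-2\alpha}da=rm_0 .$$

The function $v=\mathcal Ck$ is even and nonincreasing in $|u|$. It satisfies $v(0)=1$ and $\|v\|_*\le\|k\|$. The substitution $a=z|u|$ gives
$$v(u)=1-|u|^\beta D(u),\qquad D(u)=\int_0^{\min(1,1/|u|)}\beta z^{\beta-1}\big(1-\mathcal Ce_1(1/z)\big)dz .$$
The function $D$ is nonnegative, is nonincreasing in $|u|$, and equals a constant $D_0$ on $[-1,1]$. For $0\le u<u'$ it follows that
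$$0\le v(u)-v(u')\le D(u)(u'^\beta-u^\beta)\le D_0(u'-u)^\beta .$$
Thus $[v]_\beta\le D_0$. The identity $rm_0=\langle k,v\rangle=m_0-D_0m_\beta$ and (6.1) give
$$D_0=\frac{(1-r)m_0}{m_\beta}=\frac{\sqrt\pi\,\Gamma(\frac\beta2+1-\alpha)}{\Gamma(1-\alpha)\Gamma(\frac{\beta+1}2)}.$$

By (5.9), $1=v(0)\le\omega D_0^{1-r}(rm_0)^{r/2}$. Theorem 4.3 then gives
$$\mathcal R^{\rm lin}\ge\big((1-r)/D_0^2\big)^{1-r}m_0^{-r}.$$
Conversely, the probability density $G^*=k/m_0$ has maximal bias $m_\beta/m_0=(1-r)/D_0$ and variance $\|G^*\|^2=r/m_0$. By (5.8), its best rescaling has exactly the risk on the right side. Its mollifications belong to $\mathcal G$ and approach that risk. We have proved the following result.

**Theorem 6.1:** *Let $0<\beta\le1$ and $\frac12\le\alpha=HK<1$. Then*
$$\mathcal R^{\rm lin}=\left[\frac{(1-r)\,\Gamma(1-\alpha)^2\,\Gamma(\frac{\beta+1}2)^2}{\pi\,\Gamma(\frac\beta2+1-\alpha)^2}\right]^{1-r}\left[\frac{2\alpha(\beta+2-2\alpha)\,\Gamma(2-\alpha)\,\Gamma(\alpha+\frac12)}{\sqrt\pi\,\beta}\right]^r .$$
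*This value is attained by a rescaling of the kernel*
$$G^*(u)\ \propto\ \int_{|u|}^1a^{\beta-1}(a^2-u^2)^{1/2-\alpha}\,da,\qquad|u|<1 .$$
*The constant $\mathcal R_2$ of Theorem 4.2 is strictly smaller than this value and is at least $\frac45$ of it.*

For $\alpha=\frac12$ and $\beta=1$, the theorem gives the classical triangular kernel and the value $3^{-1/3}$.
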